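# Maximization of the Information Divergence under Symmetry: a Base Size Criterion

Claude

*Autonomous unpublished manuscript*

The information divergence from the family of $k$-th order interactions on $[d]^n$, $k\ge 2$, is maximized over the distributions invariant under a nontrivial group $\mathsf G$ that permutes the variables and relabels their values. The maximum falls short of $n\ln d$ by at least $c_d\,b$ and at most $C_d\,k\,b\ln(en/b)$, where $b$ is the base size of $\mathsf G$.

For fixed $d,k$ and $n\to\infty$, invariant distributions reach the unconstrained maximum up to a factor $1-o(1)$ if and only if $b=o(n)$. Equivalently, each fixed prime divides $|\mathsf G|$ only $o(n)$ times. An exact maximizer can be invariant only if $b=O(\ln n)$.

This contrasts with the case $k=1$, where an exchangeable maximizer exists and solves the problem for the multinomial family [7].

*Key words and phrases.* Information divergence, hierarchical models, exchangeability, permutation group, base size, $k$-wise independence

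## 1. Introduction

Let $n,d\ge2$, $[d]=\{1,\dots,d\}$ and $X=[d]^n$. Elements of $[n]$ are called *sites* and elements of $[d]$ *letters*. For $1\le k\le n$, the *$k$-interaction family* $\mathscr F_k$ consists of the strictly positive probability measures (pm's) $Q$ on $X$ such that $\ln Q$ is a sum of functions of at most $k$ coordinates each. Write $H$ for the entropy and

$$D(P\|\mathscr F_k)=\inf_{Q\in\mathscr F_k}D(P\|Q),\qquad D(P\|Q)=-H(P)-\mathsf E_P\ln Q .$$

Maximization of the divergence from an exponential family was proposed by Ay [3]. It was studied for $\mathscr F_1$ by Ay and Knauf [4] and for hierarchical models by Matúš [12].

Juríček [7] noticed that $D(\cdot\|\mathscr F_1)$ has a maximizer invariant under all permutations of the sites. Passing to orbits, he found the maximizers of the divergence from the multinomial family, extending the binomial case [11]. Alexandr and Hoşten [2, Theorem 54] applied the same reduction to products of symmetric groups, again with $k=1$. The reduction needs an invariant maximizer, and [7, Section 5] asks when there is one, singling out hierarchical models.

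This paper asks a quantitative question: *how much divergence does a given symmetry cost, and which symmetries cost asymptotically nothing?* For $k\ge2$, the closest earlier work seems to be [1], on binary variables, $k=2$ and the full symmetric group. There the least entropy compatible with given pair marginals is shown to be $O(\ln n)$, while the exchangeable pm's conjectured to be optimal have entropy of order $n$. Symmetry breaking for a different measure of complexity is proved in [5].

### 1.1 Formulation of the main result

Let $\mathsf S_d\wr\mathsf S_n$ be the group of those permutations of $[n]\times[d]$ that permute the sets $\{v\}\times[d]$. It acts on the sites. It also acts on $X$, a point being identified with its graph, so that $(gx)_v=\sigma(x_{g^{-1}v})$ for some $\sigma\in\mathsf S_d$ depending on $g$ and $v$. This action preserves $\mathscr F_k$. The subgroup that leaves the letters unchanged is $\mathsf S_n$.

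Let $\mathsf G\le\mathsf S_d\wr\mathsf S_n$. As in [7], the $\mathsf G$-invariant pm's are called *$\mathsf G$-exchangeable*, and their set is denoted by $\overline{\mathscr E}_{\mathsf G}$. Put

$$\Delta_k(\mathsf G)=n\ln d-\max_{P\in\overline{\mathscr E}_{\mathsf G}}D(P\|\mathscr F_k)\ \ge 0 .$$

An element $g$ is *idle* at a site $v$ if it fixes $\{v\}\times[d]$ pointwise. A *base* is a set of sites on which only the identity of $\mathsf G$ is idle, and $b(\mathsf G)$ is the least size of a base. A sequence $v_1,\dots,v_m$ is *irredundant* if, for each $i$, some $g_i\in\mathsf G$ is idle at $v_1,\dots,v_{i-1}$ but not at $v_i$. Let $I(\mathsf G)$ be the greatest length of such a sequence. A longest one is a base, so $b(\mathsf G)\le I(\mathsf G)$. For $\mathsf G\le \mathsf S_n$ these are the usual notions.

Denote by $e_p(\mathsf G)$ the exponent of the prime $p$ in $|\mathsf G|$, and put

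$$\kappa=\ln\frac{2d}{d+1}\ \text{ if }\mathsf G\le\mathsf S_n,\qquad \kappa=\min\Big\{\ln\frac{2d}{d+1},\ \ln\frac d{d-1}\Big\}\ \text{ otherwise}.$$

A pm is *$k$-wise uniform* if its marginals on all sets of at most $k$ sites (its *$k$-marginals*) are uniform.

**Theorem 1.1 (The cost of symmetry)** *Let $2\le k\le n$, $\mathsf G\le\mathsf S_d\wr\mathsf S_n$ and $\beta=\max\{b(\mathsf G),1\}$.*

(i) $\Delta_k(\mathsf G)\ge\kappa\, I(\mathsf G)\ge\kappa\, b(\mathsf G)$.

(ii) *$\Delta_k(\mathsf G)\le C_d\,k\,\beta\ln(en/\beta)$, where $C_d$ depends only on $d$. Moreover, some $\mathsf G$-exchangeable $k$-wise uniform pm has entropy at most this bound.*

(iii) *For fixed $d,k\ge2$ and groups $\mathsf G_n\le\mathsf S_d\wr\mathsf S_n$, $n\to\infty$, the following are equivalent:*

- (a) *the maximum of $D(\cdot\|\mathscr F_k)$ over $\overline{\mathscr E}_{\mathsf G_n}$, divided by its maximum over all pm's, tends to $1$;*
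- (b) $b(\mathsf G_n)=o(n)$;
- (c) *$e_p(\mathsf G_n)=o(n)$ for every fixed prime $p$.*

**Corollary 1.2** *Let $2\le k\le n$ and $\mathsf G\le\mathsf S_d\wr\mathsf S_n$. If some maximizer of $D(\cdot\|\mathscr F_k)$ over all pm's is $\mathsf G$-exchangeable, then $I(\mathsf G)\le\kappa^{-1}k\ln(edn/k)$. In particular, there is $\alpha_d>0$ such that no maximizer is $\mathsf S_n$-exchangeable when $2\le k\le\alpha_d n$.*

**Remark 1.3** By [7, Corollary 2.6], $n\ln d-\Delta_k(\mathsf G)$ is the maximal divergence from the exponential family induced by $\overline{\mathscr E}_{\mathsf G}\cap\mathscr F_k$ on the orbits of $\mathsf G$. For $\mathsf G=\mathsf S_n$ and $k=1$ this is the multinomial family. By [4] and [7], $\Delta_1(\mathsf G)=\ln d$ for every $\mathsf G\le\mathsf S_n$, so the assumption $k\ge2$ is needed.

**Remark 1.4** By (c), the asymptotic answer depends only on the integers $|\mathsf G_n|$, but it is not monotone in their size. It is negative for groups of order $2^{n/2}$ and positive for some groups of superexponential order. For fixed $d,k$, neither bound can be improved in order as a function of $b$ and $n$ when $b\ge\ln n$. See Section 4.

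Part (i) is proved by exhibiting one member of $\mathscr F_2$ that approximates all $\mathsf G$-exchangeable pm's well enough. For (ii), averaging a pm of small support over $\mathsf G$ gives only $\Delta_k(\mathsf G)\le\ln|\mathsf G|+k\ln(dn)$, which is void for groups of superexponential order. The main work is to find a subgroup of small index that moves a small number of classes of sites as rigid pieces (Theorem 2.6).

## 2. Preliminaries

### 2.1 Marginals and rigid partitions

The first lemma is standard, cf. [3, Proposition 3.2].

**Lemma 2.1**

(a) *If $P$ has the same $k$-marginals as $Q\in\mathscr F_k$, then $D(P\|\mathscr F_k)=H(Q)-H(P)$.*

(b) *Every pm on $[d]^m$ shares its $k$-marginals with a pm supported on at most $\sum_{j\le k}\binom mj(d-1)^j\le(dm)^k$ points.*

*Proof.* (a) For $Q'\in\mathscr F_k$ one has $\mathsf E_P\ln Q'=\mathsf E_Q\ln Q'$. Hence $D(P\|Q')=H(Q)-H(P)+D(Q\|Q')$.

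(b) The sum is the dimension of the span of the functions of at most $k$ coordinates. Take a vertex of the polytope of pm's with the given $k$-marginals. □

Taking $Q$ uniform shows that the trivial group satisfies

$$\Delta_k(1)\le k\ln(edn/k). \tag{1}$$

**Definition 2.2** A partition $\Pi$ of a set of sites is *rigid* for a group $\mathsf U$ if $\mathsf U$ permutes its classes, and every element of $\mathsf U$ that stabilizes a class is idle on that class.

**Lemma 2.3** *Let $\mathsf U\le\mathsf G$ have a rigid partition of $[n]$ into $s$ classes. Then there is a $\mathsf G$-exchangeable $k$-wise uniform pm $P$ with*

$$\Delta_k(\mathsf G)\le H(P)\le\ln|\mathsf G:\mathsf U|+ks\ln(dn/s).$$

*Proof.* From each $\mathsf U$-orbit of classes choose one class $F$. By Lemma 2.1(b), choose a $k$-wise uniform pm on $[d]^F$ with entropy at most $k\ln(d|F|)$. Transport it by $\mathsf U$ to the other classes of the orbit. By rigidity, the result does not depend on the transporting element.

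The product over all classes is $\mathsf U$-exchangeable and $k$-wise uniform. By concavity of the logarithm, its entropy is at most $ks\ln(dn/s)$. It has at most $|\mathsf G:\mathsf U|$ images under $\mathsf G$, and their average $P$ satisfies the second inequality. The first one is Lemma 2.1(a). □

### 2.2 Facts on finite groups

For standard facts on permutation groups see [6]. The only deep result used is the following.

**Theorem 2.4** (Maróti [10, Corollary 1.1]) *A primitive permutation group of degree $l$ that does not contain the alternating group $\mathsf A_l$ has order less than $50\,l^{\sqrt l}$.*

Fix a real $R\ge16$. An *atom* of a finite group is a subnormal subgroup $\mathsf J$ that has a unique maximal normal subgroup $\mathsf M$, with $\mathsf J/\mathsf M\cong\mathsf A_l$ for some $l=l(\mathsf J)>R$. Every proper subnormal subgroup of $\mathsf J$ lies in $\mathsf M$. Thus every nontrivial quotient of $\mathsf J$ maps onto $\mathsf A_l$, and $\mathsf J$ has no nontrivial action on fewer than $l$ points.

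The next lemma belongs to Wielandt's theory of subnormal subgroups [13]. A proof is included for completeness.

**Lemma 2.5** *Let $\mathsf G=\mathsf G_0\rhd\dots\rhd\mathsf G_t=1$ be a composition series. Assign to an atom $\mathsf J$ the index $i$ with $\mathsf J\le\mathsf G_{i-1}$ and $\mathsf J\not\le\mathsf G_i$. Then $\mathsf G_{i-1}/\mathsf G_i\cong\mathsf A_{l(\mathsf J)}$. The assignment is a bijection from the atoms onto the indices of the alternating factors of degree greater than $R$.*

*Proof.* Say that a subnormal subgroup of $\mathsf G_{i-1}$ *covers* the simple group $\mathsf T=\mathsf G_{i-1}/\mathsf G_i$ if it is not contained in $\mathsf G_i$. It then maps onto $\mathsf T$, which gives the first assertion.

Let $\mathsf T$ be alternating of degree greater than $R$, and let $\mathsf B$ and $\mathsf C$ cover it. Choose chains $\mathsf G_{i-1}=\mathsf B_0\unrhd\mathsf B_1\unrhd\dots\unrhd\mathsf B$ and $\mathsf G_{i-1}=\mathsf C_0\unrhd\mathsf C_1\unrhd\dots\unrhd\mathsf C$. Then

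$$\mathsf B_a\cap\mathsf C_c\supseteq[\mathsf B_{a-1}\cap\mathsf C_c,\ \mathsf B_a\cap\mathsf C_{c-1}].$$

As $\mathsf T$ is perfect, induction on $a+c$ shows that $\mathsf B\cap\mathsf C$ covers $\mathsf T$.

So there is a smallest covering subgroup $\mathsf J$. Its proper normal subgroups lie in $\mathsf J\cap\mathsf G_i$, hence it is an atom. If an atom $\mathsf J'$ covers $\mathsf T$, then $\mathsf J$ is subnormal in $\mathsf J'$ and is not contained in its maximal normal subgroup $\mathsf J'\cap\mathsf G_i$. Therefore $\mathsf J=\mathsf J'$. □

### 2.3 Large subgroups with rigid partitions

**Theorem 2.6** *There is an absolute constant $C$ with the following property. For every $\mathsf G\le\mathsf S_d\wr\mathsf S_n$ and $R\ge8d$, there are subgroups $\mathsf K,\mathsf U\le\mathsf G$ and a partition $\Pi$ of $[n]$, rigid for $\mathsf U$, such that*

(a) *each orbit of $\mathsf K$ on the sites has at most $R^2$ elements;*

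(b) $\ln|\mathsf G:\mathsf U|\le\ln|\mathsf K|+CnR^{-1/4}$;

(c) $|\Pi|\le1+4\min\{b(\mathsf G),e_2(\mathsf G)\}$;

(d) *$\mathsf U=1$ if $\mathsf G$ is solvable.*

Decomposing a group along block systems and treating linked alternating sections separately is a familiar way of bounding its order, see e.g. [9, Section 5]. Here the large alternating sections must also be realized by subgroups, coherently. The commutator argument in Step 4 is classical.

*Proof.* **Step 1. The structure forest.** On each orbit of $\mathsf G$ on the sites, choose a maximal chain of $\mathsf G$-invariant partitions, from the whole orbit down to singletons. Their classes are the *nodes*. They form a forest under inclusion, on which $\mathsf G$ acts. A non-singleton node $\nu$ has $l_\nu\ge2$ children, each of size $m_\nu=|\nu|/l_\nu$. Its stabilizer $\mathsf G_\nu$ induces a primitive group $\mathsf L_\nu$ on the children. Call a node $\nu$

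- *small* if $|\nu|\le R^2$ and no node contained in $\nu$, including $\nu$, has more than $R$ children;
- *giant* if $l_\nu>R$, $l_\nu\ge m_\nu^2$ and $\mathsf L_\nu\supseteq\mathsf A_{l_\nu}$;
- *ordinary* otherwise.

Let $\nu$ be ordinary. If $l_\nu\le R$, then $m_\nu>R$, because $\nu$ is not small. So in every case either $l_\nu<m_\nu^2$, whence $l_\nu<|\nu|^{2/3}$, or Theorem 2.4 applies. Both alternatives give $\ln|\mathsf L_\nu|\le C_0|\nu|^{3/4}$ with an absolute constant $C_0\ge1$.

A node that is not small has more than $R$ sites, and sizes at least double along a chain of nodes. Hence

$$\Sigma:=\sum_{\nu\text{ ordinary}}\ln|\mathsf L_\nu|+\sum_{\nu\text{ giant}}\ln l_\nu\ \le\ C_0\sum_{v\in[n]}\ \sum_{\substack{\nu\ni v\\ \nu\text{ not small}}}|\nu|^{-1/4}\ \le\ 7C_0\,nR^{-1/4}. \tag{2}$$

**Step 2. Nodes of an atom.** Let $\mathsf J$ be an atom of $\mathsf G$. Its *support* is the set of sites at which some element of $\mathsf J$ is not idle. Consider the nodes that $\mathsf J$ stabilizes and whose children it permutes nontrivially. The maximal ones are called the *nodes of $\mathsf J$*. They are pairwise disjoint. Each has at least $l(\mathsf J)>R$ children, so none is small.

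They cover the support. Indeed, $\mathsf J$ moves every site $v$ of its support, since it cannot act nontrivially on $d<l(\mathsf J)$ letters. It therefore moves a child of the smallest $\mathsf J$-invariant node containing $v$.

The atoms having a given node $\nu$ are atoms of $\mathsf G_\nu$ not contained in the kernel of $\mathsf G_\nu\to\mathsf L_\nu$. Apply Lemma 2.5 to a composition series of $\mathsf G_\nu$ through this kernel. It matches these atoms with distinct composition factors of $\mathsf L_\nu$. Thus

$$\prod_{\mathsf J:\ \nu\text{ is a node of }\mathsf J}|\mathsf A_{l(\mathsf J)}|\le|\mathsf L_\nu|, \tag{3}$$

and *a giant node $\nu$ is a node of at most one atom $\mathsf J$, which then has $l(\mathsf J)=l_\nu$.*

Call $\mathsf J$ *good* if all its nodes are giant and there are at most $l(\mathsf J)$ of them. Conjugates of good atoms are good. An atom that is not good either has an ordinary node and is counted in (3), or has more than $l=l(\mathsf J)$ giant nodes. In the latter case $\ln|\mathsf A_l|\le l\ln l\le\sum\ln l_\nu$, the sum being over its nodes. Consequently

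$$\sum_{\mathsf J\text{ not good}}\ln|\mathsf A_{l(\mathsf J)}|\le\Sigma. \tag{4}$$

**Step 3. The order of $\mathsf G$.** List the nodes that are not small as $\nu_1,\dots,\nu_t$, parents before children. Let $\mathsf G^{(j)}$ be the subgroup stabilizing every child of $\nu_1,\dots,\nu_j$, with $\mathsf G^{(0)}=\mathsf G$, and put $\mathsf K=\mathsf G^{(t)}$. The maximal small nodes partition $[n]$ and are stabilized by $\mathsf K$. This proves (a).

Each $\nu_j$ is a root or a child of an earlier node, so $\mathsf G^{(j-1)}$ stabilizes it. The kernel of the action of $\mathsf G^{(j-1)}$ on its children is $\mathsf G^{(j)}$. So the $\mathsf G^{(j)}$ form a subnormal series, and $\mathsf G^{(j-1)}/\mathsf G^{(j)}$ is isomorphic to a subnormal subgroup of $\mathsf L_{\nu_j}$.

For a giant node with $l$ children, this quotient is $1$, $\mathsf A_l$ or $\mathsf S_l$. By Lemma 2.5, the alternating factors so obtained belong to distinct atoms. The factors of order 2 at giant nodes and the quotients at ordinary nodes together contribute at most $\Sigma$ to $\ln|\mathsf G|$. With (4), this gives

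$$\ln|\mathsf G|\le\ln|\mathsf K|+2\Sigma+\sum_{\mathsf J\text{ good}}\ln|\mathsf A_{l(\mathsf J)}|. \tag{5}$$

**Step 4. Columns.** Let $\mathsf J$ be good and $l=l(\mathsf J)$. On the children of each of its nodes, $\mathsf J$ induces $\mathsf A_l$, and the kernel is its maximal normal subgroup. Since $l>6$, all automorphisms of $\mathsf A_l$ come from $\mathsf S_l$. So the children of each node can be numbered in such a way that these actions coincide.

Let the *column* $Y_i$ be the union of the $i$-th children of the nodes of $\mathsf J$. The columns $Y_1,\dots,Y_l$ partition the support of $\mathsf J$, and $\mathsf J$ permutes them as $\mathsf A_l$. Call $g\in\mathsf J$ a *pure $r$-cycle* if it has order $r$, permutes $r$ columns cyclically, and is idle outside them.

$(*)$ *Suppose that pure cycles $g_1,\dots,g_h$ all move one column $Y$ and otherwise move disjoint sets of columns. Then every element of $\langle g_1,\dots,g_h\rangle$ that stabilizes a column is idle on it. In particular, this group acts faithfully on the columns.*

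To see this, identify $(g_i^jY)\times[d]$ with $Y\times[d]$ by means of $g_i^j$. These identifications are well defined. Every generator respects them, hence so does the whole group.

$(**)$ *Any three columns are permuted by a pure 3-cycle.*

Choose a prime $p$ with $l/4<p\le l/2$. Since $l>8d\ge16$, it is odd and exceeds both $d$ and $\sqrt l$. Each child of a node of $\mathsf J$ has at most $\sqrt l<p$ sites. Hence an element of $\mathsf J$ of $p$-power order that stabilizes a column is idle on it.

Every $p$-cycle of $\mathsf A_l$ lifts to an element $g\in\mathsf J$ of $p$-power order. Applying the last observation to $g$ and to $g^p$ shows that $g$ is a pure $p$-cycle. Take two pure $p$-cycles with exactly one column in common. Their commutator induces a 3-cycle on the columns, and it is pure by $(*)$. Conjugation in $\mathsf J$ gives $(**)$.

**Step 5. Nesting.** *If distinct good atoms $\mathsf J,\mathsf J'$ have intersecting supports and $l'=l(\mathsf J')\le l=l(\mathsf J)$, then the support of $\mathsf J'$ lies in one column of $\mathsf J$.*

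The two atoms have no common node. A node $\nu$ of $\mathsf J$ cannot lie strictly inside a node $\nu'$ of $\mathsf J'$, since then $l\le|\nu|\le m_{\nu'}\le\sqrt{l'}$. So each node of $\mathsf J'$ either lies in a child of a node of $\mathsf J$ or misses the support of $\mathsf J$. At least one node $\nu_1'$ is of the first kind, say $\nu_1'\subseteq Y_1$. In particular $l'\le\sqrt l$.

Suppose that a node $\nu_2'$ of $\mathsf J'$ is not contained in $Y_1$. After renumbering, it lies in $Y_2$ or misses the support of $\mathsf J$. For $i\ge3$, take a pure 3-cycle $c\in\mathsf J$ that maps $Y_1$ to $Y_i$ and is idle on $Y_2$. The atom $c\mathsf J'c^{-1}$ has the giant node $c\nu_2'=\nu_2'$, so it equals $\mathsf J'$. Thus $c\nu_1'\subseteq Y_i$ is a node of $\mathsf J'$. This gives $\mathsf J'$ at least $l-1>l'$ nodes, a contradiction.

**Step 6. The subgroup $\mathsf U$.** Let $V$ be $[n]$ or a column of a good atom, and let $\mathcal J(V)$ be the set of good atoms supported in $V$. By induction on $|V|$, we construct a subgroup $\mathsf U_V\le\mathsf G$, idle outside $V$, and a rigid partition $\Pi_V$ of $V$ with

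$$|\mathsf U_V|\ge\prod_{\mathsf J\in\mathcal J(V)}\frac{|\mathsf A_{l(\mathsf J)}|}{l(\mathsf J)},\qquad |\Pi_V|\le1+\sum_{\mathsf J\in\mathcal J(V)}l(\mathsf J). \tag{6}$$

If $\mathcal J(V)$ is empty, take $\mathsf U_V=1$ and $\Pi_V=\{V\}$. Otherwise consider the members of $\mathcal J(V)$ with maximal supports. By Step 5, their supports are disjoint, and every other member is supported in a column of one of them.

Let $\mathsf J$ be such a maximal member, with columns $Y_1,\dots,Y_l$, and put $h=\lfloor(l-1)/2\rfloor$. Choose pure 3-cycles on $Y_1,Y_{2i},Y_{2i+1}$ for $1\le i\le h$, and let $\mathsf B$ be the group they generate. A transitive group generated by 3-cycles is alternating, so $(*)$ gives $\mathsf B\cong\mathsf A_{2h+1}$. Thus $|\mathsf B|\ge|\mathsf A_l|/l$.

For $i\le2h+1$ put $\mathsf U_i=g\mathsf U_{Y_1}g^{-1}$ and $\Pi_i=g\Pi_{Y_1}$, where $g\in\mathsf B$ maps $Y_1$ to $Y_i$. By $(*)$, these do not depend on the choice of $g$. They satisfy (6) for $Y_i$, because $\mathcal J(Y_i)=g\mathcal J(Y_1)g^{-1}$. If $l$ is even, put also $\mathsf U_l=\mathsf U_{Y_l}$ and $\Pi_l=\Pi_{Y_l}$.

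The group $\mathsf B$ normalizes $\mathsf U_1\times\dots\times\mathsf U_l$ and meets it trivially. Their semidirect product permutes the classes of $\Pi_1\cup\dots\cup\Pi_l$. If one of its elements stabilizes a class in $Y_i$, then its $\mathsf B$-component stabilizes $Y_i$ and is idle there. The element then acts on $Y_i$ as a member of $\mathsf U_i$, so it is idle on the class. Hence the partition is rigid.

Let $\mathsf U_V$ be the direct product of these semidirect products over all maximal $\mathsf J$. Let $\Pi_V$ consist of their classes and the rest of $V$, if it is nonempty. Then (6) holds.

Put $\mathsf U=\mathsf U_{[n]}$ and $\Pi=\Pi_{[n]}$. Distinct good atoms have distinct giant nodes, so $\sum_{\mathsf J\text{ good}}\ln l(\mathsf J)\le\Sigma$. Now (5) and (6) give $\ln|\mathsf G:\mathsf U|\le\ln|\mathsf K|+3\Sigma$, and (2) yields (b). A solvable group has no atoms, which gives (d).

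**Step 7. The number of classes.** By (6), it remains to bound $N=\sum_{\mathsf J\text{ good}}l(\mathsf J)$. Distinct atoms correspond to distinct composition factors, and $e_2(\mathsf A_l)\ge\lfloor l/2\rfloor-1\ge l/4$. Hence $N\le4e_2(\mathsf G)$.

By Step 5, the $N$ columns of good atoms are distinct and form a forest under inclusion. A column is non-minimal exactly when it contains the support of a good atom, and it then has at least two children in this forest. So at least $N/2$ columns are minimal, and these are pairwise disjoint. If one column of an atom is minimal, then so are all its columns, by conjugation.

By $(**)$, a base meets at least $l-2\ge l/2$ of the $l$ columns of each good atom. It therefore meets at least half of the minimal columns, and $N\le4b(\mathsf G)$. This proves (c). □

An element of $\mathsf K$ is determined by its action on the sets $\{v\}\times[d]$, where $v$ runs through a base of $\mathsf G$. Therefore (a) implies

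$$\ln|\mathsf K|\le b(\mathsf G)\ln(R^2d!). \tag{7}$$

## 3. Proof of Theorem 1.1

(i) Let $v_1,\dots,v_m$ be irredundant, $m=I(\mathsf G)$, with elements $g_1,\dots,g_m$ as in the definition. Let $f_i(x)$ be the indicator of $(g_ix)_{v_i}\ne x_{v_i}$, and put $f=f_1+\dots+f_m$. We first show that

$$H(P)\ge\ln2\cdot\mathsf E_Pf,\qquad P\in\overline{\mathscr E}_{\mathsf G}. \tag{8}$$

A pm whose largest mass is $1-\varepsilon$ has entropy at least $2\varepsilon\ln2$. For $\varepsilon\le\frac12$ this follows from concavity of the binary entropy. For $\varepsilon\ge\frac12$ it follows from the lower bound $-\ln(1-\varepsilon)$ and its convexity.

Let $\xi$ have law $P$, and put $\eta=(\xi_{v_1},\dots,\xi_{v_{i-1}})$. Let $\varphi(\eta)$ be a most probable value of $\xi_{v_i}$ given $\eta$, and let $\varepsilon_i=\Pr\{\xi_{v_i}\ne\varphi(\eta)\}$. Then $H(\xi_{v_i}\mid\eta)\ge2\varepsilon_i\ln2$.

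The point $g_i\xi$ also has law $P$, and it agrees with $\xi$ at $v_1,\dots,v_{i-1}$. Hence $\Pr\{(g_i\xi)_{v_i}\ne\varphi(\eta)\}=\varepsilon_i$, and so $\mathsf E_Pf_i\le2\varepsilon_i$. The chain rule for entropy gives (8).

The function $f_i$ depends only on the coordinates $v_i$ and $w_i=g_i^{-1}v_i$. Thus $Q=2^{-f}/Z$, where $Z=\sum_x2^{-f(x)}$, belongs to $\mathscr F_2\subseteq\mathscr F_k$. By (8),

$$D(P\|Q)=-H(P)+\ln2\cdot\mathsf E_Pf+\ln Z\le\ln Z,\qquad P\in\overline{\mathscr E}_{\mathsf G}. \tag{9}$$

Since $g_i$ fixes $v_1,\dots,v_{i-1}$, the site $w_i$ is not among them. So $Z$ can be computed by summing over $x_{v_1},x_{v_2},\dots,x_{v_m}$ in this order, the $i$-th summation involving only $2^{-f_i}$. If $w_i\ne v_i$, this sum equals $(d+1)/2$. If $w_i=v_i$, which cannot happen for $\mathsf G\le\mathsf S_n$, then $g_i$ moves at least two letters at $v_i$, and the sum is a constant not exceeding $d-1$. Hence $Z\le d^ne^{-\kappa m}$, and (9) proves (i).

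(ii) Apply Theorem 2.6 with $R=8d(n/\beta)^4$. Then $nR^{-1/4}\le\beta$, and (7) gives

$$\ln|\mathsf G:\mathsf U|\le\beta\big(8\ln(n/\beta)+\ln(64d^2d!)+C\big).$$

The number $s=|\Pi|$ is at most $5\beta$, so $s\ln(dn/s)\le5\beta\ln(edn/\beta)$. This is clear for $s\ge\beta$, and for $s<\beta$ it holds because $t\ln(edn/t)$ increases on $(0,dn]$. Lemma 2.3 proves (ii).

(iii) By (1), condition (a) means that $\Delta_k(\mathsf G_n)=o(n)$. So (a) and (b) are equivalent by (i) and (ii).

Assume (b), and fix $p$ and $R\ge8d$. A Sylow $p$-subgroup of $\mathsf G_n$ is solvable and has base size at most $b(\mathsf G_n)$. Applied to it, Theorem 2.6(b),(d) and (7) give

$$e_p(\mathsf G_n)\ln p\le b(\mathsf G_n)\ln(R^2d!)+CnR^{-1/4}.$$

Divide by $n$, let $n\to\infty$, and then let $R\to\infty$. This gives (c).

Assume (c), fix $R\ge8d$, and apply Theorem 2.6 to $\mathsf G_n$. The group $\mathsf K$ embeds in a product of groups $\mathsf S_d\wr\mathsf S_j$ with $j\le R^2$, so no prime divisor of $|\mathsf K|$ exceeds $R^2$. Hence

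$$\ln|\mathsf K|\le\sum_{p\le R^2}e_p(\mathsf G_n)\ln p=o(n),\qquad|\Pi|\le1+4e_2(\mathsf G_n)=o(n).$$

By Lemma 2.3, $\limsup_n\Delta_k(\mathsf G_n)/n\le CR^{-1/4}$. As $R$ is arbitrary, (a) follows. □

*Proof of Corollary 1.2.* A $\mathsf G$-exchangeable maximizer forces $\Delta_k(\mathsf G)=\Delta_k(1)$. Now use (i) and (1). For the last assertion, note that $I(\mathsf S_n)=n-1\ge n/2$, and choose $\alpha_d\in(0,1)$ with $\alpha_d\ln(ed/\alpha_d)<\kappa/2$. □

## 4. Examples

In this section $2\le k\le n$ and $\mathsf G\le\mathsf S_n$, so $\kappa=\ln\frac{2d}{d+1}$.

**Example 4.1 (This constant $\kappa$ is optimal.)** Let $\mathsf G$ be generated by $m\le n/2$ disjoint transpositions. Then $b(\mathsf G)=I(\mathsf G)=m$ and

$$\kappa m\le\Delta_k(\mathsf G)\le\kappa m+k\ln(dn).$$

For the upper bound, let $f(x)$ count the transposed pairs that carry different letters. The orbit of $x$ has $2^{f(x)}$ points. The pm $Q=2^{-f}/Z\in\mathscr F_2$ is $\mathsf G$-exchangeable, and $Z=d^ne^{-\kappa m}$.

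Apply Lemma 2.1(b) to $Q$ and average the result over $\mathsf G$. This gives $P\in\overline{\mathscr E}_{\mathsf G}$ with the $k$-marginals of $Q$, carried by at most $(dn)^k$ orbits. So $H(P)\le k\ln(dn)+\ln2\cdot\mathsf E_Qf$, while $H(Q)=\ln Z+\ln2\cdot\mathsf E_Qf$. Lemma 2.1(a) gives the claim.

**Example 4.2 (The logarithm is necessary.)** Let $n=mr$ with $r$ prime, and let $\mathsf G$ be generated by $m$ disjoint $r$-cycles. Then $b(\mathsf G)=I(\mathsf G)=m$ and

$$\Delta_k(\mathsf G)\ge\tfrac14\,m\ln(n/m).$$

Join the sites of each cycle by a path. Let $f(x)$ count the edges whose ends carry different letters, and put $t=\ln r/(r-1)\le1$. Each cycle on which $x$ is not constant contributes a factor $r$ to the size of the orbit $\mathsf Gx$. Hence $\ln|\mathsf Gx|\ge tf(x)$, and $H(P)\ge t\,\mathsf E_Pf$ on $\overline{\mathscr E}_{\mathsf G}$. Arguing as in (9), with $Q$ proportional to $e^{-tf}$, gives

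$$\Delta_k(\mathsf G)\ge-m(r-1)\ln\Big(1-\frac{d-1}{d}\,(1-e^{-t})\Big)\ge\frac{m(r-1)t}{4}=\frac{m\ln r}4 .$$

Table 1 applies Theorem 1.1(iii) to several common kinds of exchangeability, for fixed $d,k\ge2$ and $n\to\infty$.

TABLE 1. Examples

| Group and sites | $n$ | $b(\mathsf G)$ | Maximum reached asymptotically |
|---|---|---|---|
| $\mathsf S_n$ on a sequence | $n$ | $n-1$ | no |
| $\mathsf S_2^{\,m}$ on matched pairs | $2m$ | $m$ | no |
| $\mathsf S_r\wr\mathsf S_m$ on $m$ clusters of size $r\ge2$ | $rm$ | $n-m$ | no |
| $\mathsf S_r\times\mathsf S_m$ on an $r\times m$ array, $2\le r\le m$ | $rm$ | $m-1$ | iff $r\to\infty$ |
| $\mathsf S_m$ on the edges of a complete graph | $\binom m2$ | less than $m$ | yes |

In the fourth row, $\ln|\mathsf G|/n\to\infty$ whenever $r=o(\ln n)$. So the answer can be positive for groups far larger than the state space, although it is negative for the group of order $2^{n/2}$ in the second row.

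## 5. Discussion

The passage to orbits in [7] loses nothing for $k=1$ and any $\mathsf G\le\mathsf S_n$. For fixed $d$ and $k\ge2$, Theorem 1.1 determines when it loses only $o(n)$, for all subgroups of $\mathsf S_d\wr\mathsf S_n$. By monotonicity of the divergence in the family, the theorem also holds for every hierarchical model between $\mathscr F_2$ and $\mathscr F_k$.

Combining (i) and (ii) for $d=k=2$ gives a purely group-theoretic inequality. Every nontrivial $\mathsf G\le\mathsf S_n$ satisfies

$$I(\mathsf G)\le C'\,b(\mathsf G)\ln\big(en/b(\mathsf G)\big)$$

with an absolute constant $C'$. For $b(\mathsf G)=n^{1-o(1)}$ this improves the order of the standard bound $I(\mathsf G)\le b(\mathsf G)\log_2n$, see [8, Lemma 1.2].

For exact maximizers, Corollary 1.2 gives only a necessary condition. It remains open which groups of base size $O(\ln n)$ actually fix a maximizer.
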